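# A DC Decomposition of the Semidefinite Projection and an Exact Penalty for Inverse Linear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang, Zhang and Lu treated an inverse linear semidefinite programming problem by moving its complementarity constraint into a concave penalty term, and left the exactness of this penalty for later study. We ask whether the constraint has any Lipschitz exact penalty that is a difference of convex (DC) functions. Concave penalties fail: if the constraint operator is onto, then for almost all data no locally Lipschitz concave penalty gives a local minimizer at a complementary pair of nonzero matrices. Our main result is that the projection onto the cone of $n\times n$ positive semidefinite matrices is a DC mapping, with an explicit control function. Hence the norm of the natural residual is an exact DC penalty, and the Löwner operator of every DC function is DC. The concave part of the penalty has Lipschitz constant $O(n)$. This order is optimal among DC functions that vanish on the complementarity set and majorize the distance to it. As an application, we give a sequential convex program approach with one fixed, explicit penalty parameter.

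*Keywords*: Inverse linear semidefinite programming; semidefinite cone complementarity constraints; exact penalty; DC mapping; metric projection; sequential convex program.

## 1. Introduction

Let $S^n$ be the space of real symmetric $n\times n$ matrices, $S^n_+$ its positive semidefinite cone, and $\mathcal A:\Re^m\to S^n$ a linear operator. We start from the program

$$\min_x\ c^Tx\quad\text{s.t.}\quad B-\mathcal Ax\in S^n_+ .$$

Its inverse problem seeks the pair $(c,B)$ nearest to an estimate $(c^0,B^0)$ for which a prescribed point $x^0$ is optimal. Expressing optimality by the KKT conditions and setting $U^0:=\mathcal Ax^0-B^0$, Wu *et al.* (2016) arrived at

$$(\mathrm P)\qquad \min\ f(\Omega,Z):=\tfrac12\|\mathcal A^*\Omega+c^0\|^2+\tfrac12\|Z+U^0\|^2\quad\text{s.t.}\quad(\Omega,Z)\in\mathcal F,$$

where $\mathcal F_0:=S^n_+\times S^n_+$ and $\mathcal F:=\{(\Omega,Z)\in\mathcal F_0\mid\langle\Omega,Z\rangle=0\}$. This is a mathematical program with semidefinite cone complementarity constraints.

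Let $\Pi$ be the metric projection onto $S^n_+$. Define the natural residual, its trace and its Frobenius norm by

$$R(\Omega,Z):=\Omega-\Pi(\Omega-Z),\qquad \Phi:=\operatorname{tr}R,\qquad \Psi:=\|R\|.$$

Wu *et al.* minimize $f+\rho\Phi$ over $\mathcal F_0$. Since $\operatorname{tr}\Pi$ is convex, $\Phi$ is concave, and linearizing it produces a sequence of convex programs. Their method increases $\rho$, and they name exactness as a topic for future work. This raises a broader question: *does $\mathcal F$ have a Lipschitz penalty that is exact and keeps the DC structure on which the method rests?*

For vector complementarity the answer is classical. The concave function $\sum_i\min\{a_i,b_i\}$ is exact; see Mangasarian and Pang (1997), and Le Thi *et al.* (2012) for exact penalties in DC programming. For matrices, Ding *et al.* (2014) developed the stationarity theory and showed that strong stationarity is weaker than the classical KKT condition. Shen and Mitchell (2018) studied the bilinear penalty for rank minimization. The distance to $\mathcal F$ is an exact penalty on general grounds, but evaluating it is NP-hard (Hou *et al.*, 2026). The function $\Psi$ is exact and easy to evaluate, so the issue is whether it is DC.

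This depends on the mapping $\Pi$. Individual eigenvalues are DC functions (see Bačák and Borwein, 2011), and Dolgopolik (2021) studied programs whose matrix constraints are assumed to be DC. The mapping $\Pi$ is strongly semismooth (Sun and Sun, 2002), and Löwner operators inherit local Lipschitz continuity, directional differentiability and semismoothness from their scalar functions (Chen *et al.*, 2003). These properties do not imply the DC property. Nor does convexity of the set, since a metric projection can fail even to be directionally differentiable (Shapiro, 1994). To our knowledge, $\Pi$ has not been shown to be DC.

In this paper we introduce the convex function

$$h(A):=\mu\operatorname{tr}\Pi(A)+\frac3\mu\sum_{i<j}\sqrt{\lambda_i(A)^2+\lambda_j(A)^2},\qquad \mu\ge1, \tag{1}$$

and prove the following.

1. The function $h+\langle C,\Pi(\cdot)\rangle$ is convex whenever $\|C\|\le1$ (Theorem 4.1). Consequently $\Psi(\Omega,Z)+h(\Omega-Z)$ is convex, and $\Psi$ is an exact DC penalty (Theorem 4.2).
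2. For $n\ge4$, consider DC functions on $\mathcal F_0$ that vanish on $\mathcal F$ and majorize the distance to $\mathcal F$. The best Lipschitz constant of their concave part lies between $n/32$ and $6n$ (Theorem 4.3). For vectors, order $\sqrt n$ suffices.
3. If $\mathcal A$ is onto, then for almost all data neither $\Phi$ nor any other concave penalty that is locally Hölder of order greater than $1/2$ is exact at a solution with $\Omega\ne0$ and $Z\neq0$. The order $1/2$ is sharp (Sec. 3).

Section 2 collects the tools. Section 3 treats concave penalties, and Sec. 4 contains the DC decomposition and the lower bound. Section 5 applies the decomposition in a sequential convex program approach, and Sec. 6 concludes.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, also for pairs $X=(\Omega,Z)$, and $\|\mathcal A\|$ is the operator norm. For $A\in S^n$ we write

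$$A=P\operatorname{diag}(\lambda_1,\dots,\lambda_n)P^T,\qquad\lambda_1\ge\dots\ge\lambda_n, \tag{2}$$

with $P$ orthogonal. The sets $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues, and $M_{\alpha\gamma}$ is the corresponding submatrix of $M$. Finally,

$$\tau(A):=\operatorname{tr}\Pi(A),\qquad\sigma(A):=\sum_{i<j}\sqrt{\lambda_i^2+\lambda_j^2},$$

so that $h=\mu\tau+(3/\mu)\sigma$.

## 2. Preliminaries

The following notion is taken from Veselý and Zajíček (1989).

**Definition 2.1.** A mapping $F$ between Euclidean spaces is *DC with control function* $g$ if $g+\langle C,F(\cdot)\rangle$ is convex for every $C$ with $\|C\|\le1$.

A control function exists exactly when each coordinate of $F$ is a difference of convex functions. A function on a Euclidean space that is DC near every point is DC (Hartman, 1959).

The next two lemmas are standard in nature. We prove them to fix the constants. For $X=(\Omega,Z)$, put $\widehat X:=(\Pi(\Omega-Z),\Pi(Z-\Omega))\in\mathcal F$.

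**Lemma 2.1.** *The function $\Psi$ is $1$-Lipschitz on $S^n\times S^n$, and*

$$\Psi(X)\le\operatorname{dist}(X,\mathcal F)\le\sqrt2\,\Psi(X).$$

*Moreover, $\Psi(\Omega,Z)^2\le\langle\Omega,Z\rangle$ on $\mathcal F_0$.*

**Proof.** Let $A=\Omega-Z$ and $|A|=2\Pi(A)-A$. Then $R=\frac12(\Omega+Z-|A|)$. The reflection $A\mapsto|A|$ is nonexpansive, so increments satisfy

$$\|\Delta R\|\le\tfrac12\big(\|\Delta\Omega+\Delta Z\|+\|\Delta\Omega-\Delta Z\|\big)\le\|\Delta X\|.$$

The distance bounds follow because $R=0$ on $\mathcal F$ and $X=\widehat X+(R,R)$. The last identity also gives

$$\langle\Omega,Z\rangle=\|R\|^2+\langle Z,\Pi(A)\rangle+\langle\Omega,\Pi(-A)\rangle,$$

which proves the final claim. □

**Example 2.1.** Let $x,y$ be unit vectors with $x^Ty=s\in[0,1]$, and let $n\ge2$. On a plane containing them, $xx^T-yy^T$ has eigenvalues $\pm\sqrt{1-s^2}$ and $xx^T+yy^T$ has eigenvalues $1\pm s$. So $R(xx^T,yy^T)$ has eigenvalues $\frac12(1\pm s-\sqrt{1-s^2})$ there, and

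$$\Phi(xx^T,yy^T)=\Psi(xx^T,yy^T)^2=1-\sqrt{1-s^2}\ge s^2/2. \tag{3}$$

Define

$$\kappa:=\max\{1,\|\mathcal A\|\},\qquad\bar\rho:=2\kappa\sqrt{f(0)},\qquad f_\rho:=f+\rho\Psi .$$

**Lemma 2.2.** *Let $\rho>\bar\rho$.*

(a) *If $X\notin\mathcal F$ and $f_\rho(X)\le f(0)$, then $f(\widehat X)<f_\rho(X)$.*

(b) *Let $\mathcal D\supseteq\mathcal F$, and let $\psi$ satisfy $\psi\ge\Psi$ on $\mathcal D$ and $\psi=0$ on $\mathcal F$. Then minimizing $f+\rho\psi$ over $\mathcal D$ gives the same optimal value and the same global solutions as* (P).

**Proof.** (a) Put $R=R(X)$ and $X_t=X-t(R,R)$ for $t\in[0,1]$. The difference $\Omega-Z$ is constant on this segment, so

$$\varphi(t):=f_\rho(X_t)=f(X_t)+\rho(1-t)\Psi(X).$$

Since $\|\nabla f\|^2\le2\kappa^2f$, we have $\varphi'(t)\le(\bar\rho-\rho)\Psi(X)<0$ whenever $\varphi(t)\le f(0)$. As $\varphi(0)\le f(0)$, the function $\varphi$ decreases strictly on $[0,1]$.

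(b) By (a), every $X\in\mathcal D\setminus\mathcal F$ has a larger penalized value than one of the feasible points $0$ and $\widehat X$. □

In the next lemma, part (a) is from Davis (1957) and Lewis (1996), and part (b) is a case of the Hessian formula of Lewis and Sendov (2001).

**Lemma 2.3.** *Let $g:\Re^n\to\Re$ be convex and invariant under permutations.*

(a) *The function $g\circ\lambda$ is convex on $S^n$. Its subgradients at $A$ are the matrices $P\operatorname{diag}(v)P^T$, where $v\in\partial g(\lambda(A))$ and $P$ satisfies* (2).

(b) *If $A=\operatorname{diag}(\lambda)$ has distinct eigenvalues and $g$ is $C^2$ near $\lambda$, then*

$$\frac{d^2}{dt^2}g(\lambda(A+tH))\Big|_{t=0}=\sum_{i,j}\partial_i\partial_jg(\lambda)H_{ii}H_{jj}+\sum_{i\ne j}\frac{\partial_ig(\lambda)-\partial_jg(\lambda)}{\lambda_i-\lambda_j}H_{ij}^2 .$$

In particular, $\tau$, $\sigma$ and $h$ are convex.

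For $A$ as in (2), set $\Sigma_{\beta\beta}:=0$ and

$$\Sigma_{ij}:=\frac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}{|\lambda_i|+|\lambda_j|},\qquad(i,j)\notin\beta\times\beta .$$

With $\circ$ denoting the Hadamard product, the formula for the directional derivative of $\Pi$ (Sun and Sun, 2002) gives

$$\Pi'(A;H)=P\big(\Sigma\circ(P^THP)\big)P^T\qquad\text{if }(P^THP)_{\beta\beta}=0. \tag{4}$$

We can now state strong stationarity (Ding *et al.*, 2014; Wu *et al.*, 2016, Definition 2.1) in compact form.

**Definition 2.2.** Let $\bar X=(\bar\Omega,\bar Z)\in\mathcal F$, and decompose $\bar\Omega-\bar Z$ as in (2). Put $\Gamma^\Omega=-P^T\nabla_\Omega f(\bar X)P$ and $\Gamma^Z=-P^T\nabla_Zf(\bar X)P$. The point $\bar X$ is *S-stationary* for (P) if

$$\Sigma_{ij}\Gamma^\Omega_{ij}=(1-\Sigma_{ij})\Gamma^Z_{ij}\quad\text{for all }(i,j)\notin\beta\times\beta, \tag{5}$$

$$\Gamma^\Omega_{\beta\beta}\preceq0,\qquad\Gamma^Z_{\beta\beta}\preceq0. \tag{6}$$

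## 3. Concave Penalty Functions for Semidefinite Cone Complementarity Constraints

By a *concave penalty* we mean a concave function $\psi:\mathcal F_0\to[0,\infty)$ that vanishes on $\mathcal F$. The function $\Phi$ is a Lipschitz concave penalty (Wu *et al.*, 2016, Lemma 3.1). We show that such penalties can be exact only at points satisfying

$$\nabla_\Omega f(\bar X)\,\bar\Omega=0,\qquad\nabla_Zf(\bar X)\,\bar Z=0. \tag{7}$$

**Theorem 3.1.** *Let $\bar X\in\mathcal F$, and let $\psi$ be a concave penalty with $\psi(X)=o(\|X-\bar X\|^{1/2})$ as $X\to\bar X$ in $\mathcal F_0$. If $\bar X$ is a local minimizer of $f+\rho\psi$ on $\mathcal F_0$ for some $\rho>0$, then* (7) *holds.*

**Proof.** For $M\in\Re^{n\times n}$, let $X(t)=((I+tM)\bar\Omega(I+tM)^T,\bar Z)\in\mathcal F_0$. Nonnegativity and concavity give

$$\psi(X(t))\le\psi(X(t))+\psi(X(-t))\le2\psi(\bar\Omega+t^2M\bar\Omega M^T,\bar Z)=o(|t|).$$

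Thus $f(X(t))\ge f(\bar X)-o(|t|)$ for both signs of $t$. It follows that $\langle\nabla_\Omega f(\bar X),M\bar\Omega+\bar\Omega M^T\rangle=0$ for every $M$, which is the first equation of (7). The second is obtained by varying $\bar Z$. □

The same condition is forced by hypothesis (24) in Theorem 3.5 of Wu *et al.* (2016), which concerns the limit $\rho\to\infty$.

**Proposition 3.1.** *Let $X^k$ be a stationary point of $f+\rho_k\Phi$ on $\mathcal F_0$, in the sense of Wu et al.* (2016, Definition 3.1). *If $X^k\to\bar X\in\mathcal F$ and $\rho_k\|X^k-\bar X\|\to0$, then* (7) *holds.*

**Proof.** We drop the index $k$. Stationarity means that

$$\nabla_\Omega f+\rho(I-V)+N_1=0,\qquad\nabla_Zf+\rho V+N_2=0,$$

where $V\in\partial\tau(\Omega-Z)$ and $N_1,N_2$ are normal to $S^n_+$ at $\Omega,Z$, respectively. Hence $N_1\Omega=N_2Z=0$. By Lemma 2.3(a), we have $0\preceq V\preceq I$ and $(I-V)\Pi(\Omega-Z)=V\Pi(Z-\Omega)=0$. Therefore

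$$\nabla_\Omega f\,\Omega=-\rho(I-V)R,\qquad\nabla_Zf\,Z=-\rho VR .$$

Both right-hand sides have norm at most $\rho\Psi(X)\le\rho\|X-\bar X\|$. Passing to the limit gives (7). □

We next show that (7) almost never has a nontrivial feasible solution.

**Theorem 3.2.** *Fix $x^0$ and an operator $\mathcal A$ that is onto. For Lebesgue almost every $(c^0,B^0)$, each $\bar X\in\mathcal F$ satisfying* (7) *has $\bar\Omega=0$ or $\bar Z=0$.*

**Proof.** The exceptional set of data is semialgebraic, hence measurable.

Let $\mathcal M_r$ be the manifold of positive semidefinite matrices of rank $r\ge1$. Its tangent space at $\bar\Omega$ is $\{M\bar\Omega+\bar\Omega M^T\mid M\in\Re^{n\times n}\}$. As $\mathcal A^*$ is injective, $\mathcal A^*\mathcal M_r$ is a submanifold of $\Re^m$. For $\bar\Omega\in\mathcal M_r$, the first equation of (7) says that $-c^0-\mathcal A^*\bar\Omega$ is normal to this submanifold at $\mathcal A^*\bar\Omega$.

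The normal bundle has dimension $m$. By Sard's theorem, almost every $-c^0$ is a regular value of the map $(y,v)\mapsto y+v$ on this bundle, and then its preimage is countable. So for almost every $c^0$, the first equation of (7) has only countably many solutions $\bar\Omega\in S^n_+\setminus\{0\}$. They do not depend on $B^0$.

Fix such a $c^0$, one such $\bar\Omega$, and a vector $w\ne0$ in the range of $\bar\Omega$. Suppose that $(\bar\Omega,\bar Z)\in\mathcal F$ satisfies (7) with $\bar Z\ne0$. Let $v$ be an eigenvector of $\bar Z$ with positive eigenvalue. The equation $(\bar Z+U^0)\bar Z=0$ makes $v$ an eigenvector of $U^0$, while $\bar\Omega\bar Z=0$ gives $v^Tw=0$. Hence

$$\det[\,w,\ U^0w,\ \dots,\ (U^0)^{n-1}w\,]=0 .$$

This polynomial in $U^0$ is not identically zero. To see this, take $U^0$ with distinct eigenvalues and with no eigenvector orthogonal to $w$. Thus, for our $c^0$, the exceptional $B^0$ lie in a countable union of null sets. Fubini's theorem completes the proof. □

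The cases $\bar\Omega=0$ and $\bar Z=0$ correspond to the degenerate answers $c=0$ and $B=\mathcal Ax^0$. When $\mathcal A$ is onto, they do not occur at solutions of (P) if $(c^0,U^0)$ is close to $(-\mathcal A^*\Omega^*,-Z^*)$ for some $(\Omega^*,Z^*)\in\mathcal F$ with both matrices nonzero. Indeed, the optimal value is then small, so every solution is close to $(\Omega^*,Z^*)$.

**Example 3.1.** Let $n=2$, let $\mathcal A:\Re^3\to S^2$ be an isometry, and choose the data so that

$$f=\tfrac12\|\Omega-xx^T\|^2+\tfrac12\|Z-yy^T\|^2,$$

with $x,y$ as in Example 2.1 and $0<s<\sqrt3/2$. Condition (7) forces $\bar\Omega\in\{0,xx^T\}$ and $\bar Z\in\{0,yy^T\}$, so a feasible point satisfying it has $f\ge1/2$. By Lemma 2.1 and (3), the optimal value of (P) is at most $1-\sqrt{1-s^2}<1/2$. Hence $\Phi$ is exact for no $\rho$, whereas $\Psi$ is exact for all $\rho>2$.

The exponent $1/2$ in Theorem 3.1 is attained by the fidelity of quantum information theory.

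**Proposition 3.2.** *The function $\operatorname{Fid}(\Omega,Z):=\|\Omega^{1/2}Z^{1/2}\|_*$, where $\|\cdot\|_*$ is the nuclear norm, is a concave penalty that is Hölder of order $1/2$ on bounded sets. For $\rho>\bar\rho$, the global minimizers of $f+\rho\operatorname{Fid}$ on $\mathcal F_0$ are the global solutions of* (P).

**Proof.** The joint concavity of $\operatorname{Fid}$ and the Powers–Størmer inequality $\|\Omega_1^{1/2}-\Omega_2^{1/2}\|^2\le\|\Omega_1-\Omega_2\|_*$ are in Watrous (2018, Sec. 3.2). The latter, together with $\|MN\|_*\le\|M\|\|N\|$, gives Hölder continuity. The function vanishes on $\mathcal F$, and Lemma 2.1 gives

$$\operatorname{Fid}(\Omega,Z)\ge\|\Omega^{1/2}Z^{1/2}\|=\langle\Omega,Z\rangle^{1/2}\ge\Psi(\Omega,Z).$$

Now apply Lemma 2.2(b). □

This does not rescue a method based on linearization. If a concave penalty has a supergradient at $\bar X\in\mathcal F$, then it is $O(\|X-\bar X\|)$, and Theorem 3.1 applies. So a concave penalty that is exact at a solution violating (7) cannot be linearized there. We therefore turn to penalties with a nonlinear convex part.

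## 4. The DC Decomposition of the Projection and of the Exact Penalty

The key estimate bounds the second derivative of $\Pi$ by the geometric mean of those of $\tau$ and $\sigma$, with a constant independent of $n$.

**Lemma 4.1.** *Let $A\in S^n$ be nonsingular with distinct eigenvalues, and let $H\in S^n$. Denote by $\Pi'',\tau'',\sigma''$ the second derivatives of $\Pi,\tau,\sigma$ along $A+tH$ at $t=0$. Then*

$$\|\Pi''\|^2\le12\,\tau''\sigma''. \tag{8}$$

**Proof.** If $A$ is definite, then $\Pi''=0$ and $\tau''=0$. Otherwise, by orthogonal invariance, we may assume that $A=\operatorname{diag}(D_\alpha,-D_\gamma)$, where $D_\alpha,D_\gamma$ are diagonal with entries $a_i:=|\lambda_i|>0$.

*Step 1: a formula for $\Pi''$.* The spectral projector $Q(t)$ of $A+tH$ for its positive eigenvalues is analytic near $0$. Write $Q(t)=Q_0+tQ_1+t^2Q_2+O(t^3)$, where $Q_0=\operatorname{diag}(I,0)$. Comparing coefficients in $Q(t)^2=Q(t)$ gives

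$$Q_1=\begin{bmatrix}0&T\\T^T&0\end{bmatrix},\qquad Q_2=\begin{bmatrix}-TT^T&Y\\Y^T&T^TT\end{bmatrix}$$

for some matrices $T$ and $Y$. Since $Q(t)$ commutes with $A+tH$,

$$D_\alpha T+TD_\gamma=H_{\alpha\gamma},\qquad D_\alpha Y+YD_\gamma=TH_{\gamma\gamma}-H_{\alpha\alpha}T .$$

From $\Pi(A+tH)=(A+tH)Q(t)$ we obtain

$$\tfrac12\Pi''=AQ_2+HQ_1=\begin{bmatrix}TD_\gamma T^T&N\\N^T&T^TD_\alpha T\end{bmatrix}, \tag{9}$$

where $N=D_\alpha Y+H_{\alpha\alpha}T$ has entries

$$N_{ik}=\frac{a_k(H_{\alpha\alpha}T)_{ik}+a_i(TH_{\gamma\gamma})_{ik}}{a_i+a_k},\qquad i\in\alpha,\ k\in\gamma. \tag{10}$$

*Step 2: an upper bound for $\Pi''$.* Define $u\in S^n$ and $d\in\Re^{\alpha\times\gamma}$ by

$$u_{ii}=0,\qquad u_{ij}=\frac{H_{ij}}{\sqrt{a_i+a_j}}\ \ (i\ne j),\qquad d_{ik}=\frac{a_kH_{ii}+a_iH_{kk}}{(a_i+a_k)^{3/2}} .$$

Put

$$\eta:=\|u_{\alpha\gamma}\|^2,\qquad\xi:=\|d\|^2+\|u_{\alpha\alpha}\|^2+\|u_{\gamma\gamma}\|^2 .$$

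We have $T_{ik}=u_{ik}/\sqrt{a_i+a_k}$. The diagonal blocks in (9) are positive semidefinite, and their traces add up to $\sum_{i,k}(a_i+a_k)T_{ik}^2=\eta$. Hence

$$\tau''=2\eta,\qquad\tfrac14\|\Pi''\|^2\le\eta^2+2\|N\|^2. \tag{11}$$

Separating the diagonal entries of $H$ in (10) gives

$$N_{ik}=d_{ik}u_{ik}+\sum_{j\in\alpha}c_{ijk}u_{ij}u_{jk}+\sum_{j\in\gamma}c_{kji}u_{ij}u_{jk},\qquad c_{ijk}:=\frac{a_k\sqrt{a_i+a_j}}{(a_i+a_k)\sqrt{a_j+a_k}} .$$

All coefficients $c_{ijk}$ lie in $[0,1]$, because $a_k^2a_j\le(a_i+a_k)^2a_j$ and $a_k^2a_i\le(a_i+a_k)^2a_k$. Take absolute values entrywise and use the submultiplicativity of the Frobenius norm. This yields

$$\|N\|\le\sqrt\eta\,\big(\|d\|+\|u_{\alpha\alpha}\|+\|u_{\gamma\gamma}\|\big)\le\sqrt{3\eta\xi}. \tag{12}$$

*Step 3: a lower bound for $\sigma''$.* Let $r_{ij}=\sqrt{\lambda_i^2+\lambda_j^2}$ and $g(\lambda)=\sum_{i<j}r_{ij}$. Each function $t\mapsto t/\sqrt{t^2+\lambda_l^2}$ is increasing, so

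$$\frac{\partial_ig-\partial_jg}{\lambda_i-\lambda_j}=\frac1{r_{ij}}+\sum_{l\ne i,j}\frac{\lambda_i/r_{il}-\lambda_j/r_{jl}}{\lambda_i-\lambda_j}\ge\frac1{r_{ij}} .$$

By Lemma 2.3(b) and $r_{ij}\le a_i+a_j$,

$$\sigma''\ge\sum_{i<j}\frac{(\lambda_jH_{ii}-\lambda_iH_{jj})^2}{r_{ij}^3}+\sum_{i\ne j}\frac{H_{ij}^2}{r_{ij}}\ge\|d\|^2+\|u\|^2=\xi+2\eta. \tag{13}$$

Combining (11)–(13), we get

$$\|\Pi''\|^2\le4\eta^2+24\eta\xi\le24\eta(\xi+2\eta)\le12\,\tau''\sigma''.\qquad\square$$

We now prove the main result.

**Theorem 4.1.** *For every $\mu\ge1$, the projection $\Pi$ is a DC mapping on $S^n$ with the control function $h$ in* (1). *For $\mu=\sqrt{2n}$, the function $h$ is $3n$-Lipschitz.*

**Proof.** Fix $C\in S^n$ with $\|C\|\le1$. By continuity and density, it suffices to prove that

$$q(t):=h(A+tH)+\langle C,\Pi(A+tH)\rangle$$

is convex on $\Re$ when $A$ is nonsingular with distinct eigenvalues and $H$ is arbitrary.

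The determinant of $A+tH$ and the discriminant of its characteristic polynomial are then nonzero polynomials in $t$. So Lemma 4.1 applies at all but finitely many $t$. At these points $q$ is smooth, and

$$q''\ge\mu\tau''+\frac3\mu\sigma''-2\sqrt{3\tau''\sigma''}\ge0 .$$

It remains to show that $q'(t_0+)\ge q'(t_0-)$ at each exceptional point $t_0$. By Rellich's theorem (Kato, 1976, Chap. II, Sec. 6), the matrices $A+tH$ have real analytic eigenvalues $\nu_i(t)$, not necessarily ordered, and real analytic orthonormal eigenvectors $p_i(t)$. Hence

$$q(t)=\sum_iw_i(t)\max\{\nu_i(t),0\}+\frac3\mu\sigma(A+tH),\qquad w_i(t):=\mu+p_i(t)^TCp_i(t)\ge0 .$$

At $t_0$, the derivative of the sum jumps by

$$\sum_{i:\ \nu_i(t_0)=0}w_i(t_0)\,|\nu_i'(t_0)|\ge0 .$$

The jump of the last term is nonnegative because $\sigma$ is convex. Thus $q$ is convex.

For the second claim, $\tau$ is $\sqrt n$-Lipschitz. The function $\sigma$ is a seminorm, and the Cauchy–Schwarz inequality gives $\sigma(A)\le(n-1)\sqrt{n/2}\,\|A\|$. For $\mu=\sqrt{2n}$, the Lipschitz constant of $h$ is therefore at most $\sqrt2\,n+\frac32(n-1)\le3n$. □

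This adds the DC property to the inheritance results of Chen *et al.* (2003).

**Corollary 4.1.** *Let $\varphi:\Re\to\Re$. The Löwner operator $L_\varphi(A):=P\operatorname{diag}(\varphi(\lambda_1),\dots,\varphi(\lambda_n))P^T$ is a DC mapping on $S^n$ if and only if $\varphi$ is DC.*

**Proof.** Necessity follows from $L_\varphi(tI)=\varphi(t)I$.

Conversely, let $\varphi$ be DC and let $r>0$. On $(-r,r)$ we can write $\varphi(t)=a+bt+\int\max\{t-s,0\}\,d\nu(s)$, where $\nu$ is a finite signed measure on $(-r,r)$. For matrices with spectrum in $(-r,r)$,

$$L_\varphi(A)=aI+bA+\int\Pi(A-sI)\,d\nu(s).$$

By Theorem 4.1, the right-hand side is controlled by $\int h(A-sI)\,d|\nu|(s)$. Each entry of $L_\varphi$ is thus locally DC, hence DC. □

For the penalty, set

$$\Psi_2(\Omega,Z):=h(\Omega-Z),\qquad\Psi_1:=\Psi+\Psi_2 .$$

Both functions can be evaluated from one eigenvalue decomposition.

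**Theorem 4.2.** *The functions $\Psi_1$ and $\Psi_2$ are convex, positively homogeneous and Lipschitz on $S^n\times S^n$. For every operator $\mathcal A$ and every $\rho>\bar\rho$, the unconstrained DC program*

$$\min_{X\in S^n\times S^n}\ [f(X)+\rho\Psi_1(X)]-\rho\Psi_2(X) \tag{14}$$

*has the same optimal value and the same global solutions as* (P).

**Proof.** We have

$$\Psi_1(\Omega,Z)=\max_{\|C\|\le1}\big\{\langle C,\Omega\rangle+h(\Omega-Z)-\langle C,\Pi(\Omega-Z)\rangle\big\}.$$

By Theorem 4.1, this is a maximum of convex functions. Homogeneity and Lipschitz continuity are immediate, and exactness is Lemma 2.2(b). □

In particular, $\sqrt2\,\Psi$ majorizes $\operatorname{dist}(\cdot,\mathcal F)$, and for $\mu=\sqrt{2n}$ its concave part $-\sqrt2\,\Psi_2$ is $6n$-Lipschitz. The next theorem shows that no other penalty or decomposition improves the order.

**Theorem 4.3.** *Let $n\ge4$, and let $\psi_1,\psi_2:\mathcal F_0\to\Re$ be convex. Suppose that $\psi=\psi_1-\psi_2$ vanishes on $\mathcal F$ and satisfies $\psi\ge\Psi$, as is the case if $\psi\ge\operatorname{dist}(\cdot,\mathcal F)$. If $\psi_2$ is $L$-Lipschitz, then $L\ge n/32$.*

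**Proof.** We construct a linear functional of norm at most $L$ whose coefficients must vary steadily along the diagonal.

*Step 1: symmetrization.* Since $\psi_1$ is convex and equals $\psi_2$ on $\mathcal F$, the function $g=\psi_2$ satisfies

$$g(X)+g(Y)-2g\Big(\frac{X+Y}2\Big)\ge\Psi(X+Y)\qquad\text{for all }X,Y\in\mathcal F. \tag{15}$$

Extend $\psi_2$ to $S^n\times S^n$ by $X\mapsto\inf_{Y\in\mathcal F_0}\{\psi_2(Y)+L\|X-Y\|\}$. Then average this extension over the conjugations $(\Omega,Z)\mapsto(U\Omega U^T,UZU^T)$, using Haar measure on the orthogonal group. Both $\mathcal F$ and $\Psi$ are invariant under conjugation. We obtain a convex, $L$-Lipschitz, invariant function $g$ that satisfies (15).

*Step 2: iterated directional derivatives.* Let $e_j$ be the unit coordinate vectors. Put $E_j=(e_je_j^T,0)$ for odd $j$ and $E_j=(0,e_je_j^T)$ for even $j$. Define

$$g_0:=g'(0;\cdot),\qquad g_j:=g_{j-1}'(E_j;\cdot),\quad j=1,\dots,n .$$

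These functions are sublinear, and

$$g_n\le\dots\le g_0\le L\|\cdot\|,\qquad g_j(\pm E_j)=\pm g_{j-1}(E_j). \tag{16}$$

The function $g_j$ is invariant under conjugation by $\operatorname{diag}(D,U)$, where $D$ is a $j\times j$ diagonal sign matrix and $U$ is orthogonal. This holds because such conjugations fix $E_1,\dots,E_j$.

Let $\mathcal F^{(j)}$ consist of the pairs in $\mathcal F$ whose first $j$ rows and columns vanish. We claim that

$$g_j(X)+g_j(Y)-g_j(X+Y)\ge\Psi(X+Y)\qquad\text{for all }X,Y\in\mathcal F^{(j)}. \tag{17}$$

For $j=0$, apply (15) to $tX$ and $tY$, divide by $t$, and let $t\downarrow0$. For $j\ge1$, the pairs $E_j+tX$ and $E_j+tY$ lie in $\mathcal F^{(j-1)}$. Since $R$ acts blockwise, $\Psi(2E_j+t(X+Y))=t\Psi(X+Y)$. The claim for $j-1$ therefore gives

$$g_{j-1}(E_j+tX)+g_{j-1}(E_j+tY)-2g_{j-1}\Big(E_j+t\,\frac{X+Y}2\Big)\ge t\Psi(X+Y).$$

Dividing by $t$ and letting $t\downarrow0$ proves (17).

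*Step 3: a linear minorant.* Choose a linear function $\ell\le g_n$. After averaging over diagonal sign matrices, we may assume that

$$\ell(\Omega,Z)=\sum_i(w_i\Omega_{ii}+z_iZ_{ii}).$$

By (16), $\|z\|\le L$ and $\ell(E_j)=g_{j-1}(E_j)$ for all $j$.

Let $j$ be even with $2\le j\le n-2$, and let $s\in(0,1]$. Put $y=se_{j+1}+\sqrt{1-s^2}\,e_{j+2}$ and $Y=(0,yy^T)$. The invariance of $g_{j-1}$ gives

$$g_j(Y)\le g_{j-1}(Y)=g_{j-1}(E_j)=z_j .$$

We also have $g_j(E_{j+1})=\ell(E_{j+1})$ and $g_j(E_{j+1}+Y)\ge\ell(E_{j+1})+\ell(Y)$. Apply (17) to $E_{j+1}$ and $Y$, and use (3). The result is $z_j-\ell(Y)\ge s/\sqrt2$. Since $\ell(Y)=s^2z_{j+1}+(1-s^2)z_{j+2}$,

$$z_j-z_{j+2}\ge\frac s{\sqrt2}-s^2\big(|z_{j+1}|+|z_{j+2}|\big). \tag{18}$$

*Step 4: summation.* Let $r=\lfloor n/2\rfloor\ge2$ and $\zeta=\sum_{i\le2r}|z_i|\le\sqrt{2r}\,L$. For $k=1,\dots,r-1$, multiply (18) with $j=2k$ by $\min\{k,r-k\}$, and add.

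The weights vanish at $k=0$ and $k=r$, and consecutive weights differ by at most one. So summation by parts bounds the left-hand side by $\zeta$. The weights are at most $r/2$, and their sum is $\lfloor r^2/4\rfloor\ge2r^2/9$. Hence

$$\zeta\ge\frac s{\sqrt2}\cdot\frac{2r^2}9-\frac{s^2r}2\,\zeta .$$

Taking $s^2=2/r$ gives $\zeta\ge r^{3/2}/9$. Since $r\ge2n/5$, we conclude that $L\ge r/(9\sqrt2)\ge n/32$. □

**Remark 4.1.** The proof of Theorem 4.2 works for any control function of $\Pi$. Theorem 4.3 thus shows that, for $n\ge4$, no control function has Lipschitz constant below $n/46$. So Theorem 4.1 is also optimal in order. For vectors, in contrast, the function

$$\sum_i\min\{a_i,b_i\}=\sum_ia_i-\sum_i\max\{a_i-b_i,0\}$$

majorizes the distance to the complementarity set on $\Re^n_+\times\Re^n_+$, and its concave part is $\sqrt{2n}$-Lipschitz.

**Remark 4.2.** The term $\sigma$ cannot be dropped or replaced by a differentiable function. Let $n\ge2$, and suppose that $\psi_1,\psi_2$ are convex, with $\psi_1-\psi_2\ge\Psi$ on $\mathcal F_0$ and equality on $\mathcal F$. Suppose also that $\psi_2(\Omega,Z)-c\,\tau(\Omega-Z)$ is differentiable at the origin for some constant $c$. Apply (15) to $(t\Omega,0)$ and $(0,tZ)$, divide by $t$, and let $t\downarrow0$. This gives $c\,\Phi\ge\Psi$ on $\mathcal F_0$, which contradicts (3) as $s\downarrow0$.

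## 5. The Sequential Convex Program Approach for the Exact Penalty Model

We now linearize the concave part of (14), as in the DC algorithm of Pham Dinh and Le Thi (1997) and in Wu *et al.* (2016).

Given $X^k\in\mathcal F$, decompose $A^k=\Omega^k-Z^k$ as in (2), and set

$$V^k=P\operatorname{diag}(v)P^T,\qquad v_i=\mu\theta_i+\frac3\mu\sum_{j\ne i}\frac{\lambda_i}{\sqrt{\lambda_i^2+\lambda_j^2}}. \tag{19}$$

Here $0/0:=0$, and $\theta_i$ equals $1,\frac12,0$ on $\alpha,\beta,\gamma$, respectively. By Lemma 2.3(a), $V^k\in\partial h(A^k)$. By Theorem 4.2, the function

$$F_k(X):=f(X)+\rho\big[\Psi_1(X)-h(A^k)-\langle V^k,\Omega-Z-A^k\rangle\big]$$

is convex. It satisfies

$$F_k\ge f_\rho\ge0,\qquad F_k(X^k)=f(X^k). \tag{20}$$

Linearization alone can stall when $A^k$ is singular. Step 3 below guards against this. It adapts the rank reduction device of Olikier *et al.* (2022) from low-rank optimization.

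**Algorithm 1 (Sequential convex program approach with a fixed penalty parameter).**

**Step 0.** Choose $\rho>\bar\rho$, $\mu\ge1$ and positive numbers $\varepsilon_k\to0$. Set $X^0=0$ and $k=0$.

**Step 1.** Compute $V^k$ by (19).

**Step 2.** Find $Y^k\in S^n\times S^n$ with $F_k(Y^k)\le\min\{F_k(X^k),\ \inf F_k+\varepsilon_k\}$.

**Step 3.** For $r=1,\dots,n$, let $Q_r$ be the orthogonal projector onto the span of $r$ columns of $P$ whose eigenvalues have the smallest moduli. Form the two trial points

$$\Big((I-Q_r)\Omega^k+\kappa^{-2}\Pi\big(-Q_r\nabla_\Omega f(X^k)Q_r\big),\ (I-Q_r)Z^k\Big),$$

$$\Big((I-Q_r)\Omega^k,\ (I-Q_r)Z^k+\kappa^{-2}\Pi\big(-Q_r\nabla_Zf(X^k)Q_r\big)\Big).$$

**Step 4.** Let $X^{k+1}$ be a point of least $f$ among $\widehat{Y^k}$ and the $2n$ trial points. Increase $k$ by one and return to Step 1.

**Theorem 5.1.** *All iterates $X^k$ are feasible for* (P), *and $\{f(X^k)\}$ is nonincreasing. Every accumulation point of $\{X^k\}$ is S-stationary. If $\mathcal A$ is onto, the sequence is bounded.*

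**Proof.** Suppose that $X^k\in\mathcal F$ and $f(X^k)\le f(0)$. Then $\Omega^k=\Pi(A^k)$ and $Z^k=\Pi(-A^k)$ commute with $Q_r$. The matrices added in Step 3 are positive semidefinite, with range in that of $Q_r$. So the trial points are feasible, as is $\widehat{Y^k}$. By (20) and Lemma 2.2(a),

$$f(X^{k+1})\le f(\widehat{Y^k})\le f_\rho(Y^k)\le F_k(Y^k)\le f(X^k). \tag{21}$$

The first two claims follow by induction. If $\mathcal A$ is onto, then $f$ is coercive, and the sequence is bounded.

Let $X^k\to\bar X$ along a subsequence, and decompose $\bar A=\bar\Omega-\bar Z$ as in (2). The whole sequence $f(X^k)$ converges to $f(\bar X)$. Passing to a further subsequence, we have $V^k\to V\in\partial h(\bar A)$. By (21) and Step 2, $f(X^{k+1})\le F_k(X)+\varepsilon_k$ for every $X$. In the limit,

$$f(\bar X)\le f(\Pi(A),\Pi(-A))+\rho\big[h(A)-h(\bar A)-\langle V,A-\bar A\rangle\big]\qquad\text{for all }A\in S^n. \tag{22}$$

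At $\lambda(\bar A)$, the symmetric function that defines $h$ has a partial derivative in each variable $\lambda_i$ with $i\notin\beta$. Equal eigenvalues give equal partial derivatives. By Lemma 2.3(a), any two subgradients of $h$ at $\bar A$ therefore differ by a matrix supported on $\ker\bar A$.

Take $H$ such that $\tilde H=P^THP$ has $\tilde H_{\beta\beta}=0$. Then $h'(\bar A;H)=\langle V,H\rangle$, so the bracket in (22) is $o(t)$ for $A=\bar A+tH$ and $t\downarrow0$. Using (4) and $\Pi(-A)=\Pi(A)-A$, we obtain

$$\sum_{i,j}\big(\Sigma_{ij}\Gamma^\Omega_{ij}-(1-\Sigma_{ij})\Gamma^Z_{ij}\big)\tilde H_{ij}\le0 .$$

This holds for all such $H$, which proves (5).

If $\beta=\emptyset$, the proof is complete. Otherwise take $r=|\beta|$. Along the subsequence, $Q_r$ converges to the projector $Q$ onto $\ker\bar A$. The first trial point thus converges to $(\bar\Omega+\kappa^{-2}D,\bar Z)$, where $D=\Pi(-Q\nabla_\Omega f(\bar X)Q)$. We have $\langle\nabla_\Omega f(\bar X),D\rangle=-\|D\|^2$, and $\nabla f$ is $\kappa^2$-Lipschitz. Step 4 then yields

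$$f(\bar X)\le f(\bar\Omega+\kappa^{-2}D,\bar Z)\le f(\bar X)-\frac{\|D\|^2}{2\kappa^2}.$$

So $D=0$, which means $\Gamma^\Omega_{\beta\beta}\preceq0$. The second trial point gives $\Gamma^Z_{\beta\beta}\preceq0$ in the same way. This proves (6). □

Theorem 5.1 needs no rate assumption of the kind examined in Proposition 3.1. It asserts stationarity only, not global optimality.

## 6. Conclusions

When $\mathcal A$ is onto, the trace of the natural residual is almost never an exact penalty at a solution of (P) with both matrices nonzero, and the same holds for every locally Lipschitz concave penalty. The norm of the residual is exact. We have shown that it is also DC, because the projection onto $S^n_+$ is a DC mapping. The control function adds one explicit spectral term to the convex function used by Wu *et al.* (2016), and its Lipschitz constant has the optimal order $n$. The decomposition gives a sequential convex program approach with a fixed penalty parameter.

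The numerical constants in Theorems 4.1 and 4.3 have not been optimized. The subproblems of Algorithm 1 do not separate in $\Omega$ and $Z$, and we have not tested the method numerically.
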